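# Safe Navigation of a Convex Potential among Overlapping Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent in $\mathbb R^n$ that must reach the minimum of an unknown strongly convex function with condition number $\kappa$, avoiding unknown convex obstacles and using only local, noisy measurements. Navigation functions solve this problem when the obstacles are disjoint and satisfy a curvature inequality with a constant $K>\kappa$. We show that disjointness is not needed, and we determine how much curvature is. The obstacles may overlap in any pattern, provided at most $n-1$ of them are near any free point. With $n$ of them the goal can be unreachable. For $K>\kappa$ the unmodified Rimon–Koditschek potential still has no spurious minimum. For $K>(\kappa+1)^2/(4\kappa)$ we give a policy that never collides, converges with probability one, and attains any accuracy with polynomially many measurements, whatever the number of obstacles. For $K<(\kappa+1)^2/(4\kappa)$ every policy needs exponentially many measurements in $n$, even without noise.

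## I. Introduction

An agent that measures the gradient of a convex function can find its minimum by moving downhill. Obstacles spoil this controller, and the classical remedy is to add repulsive terms to the potential [1]. Koditschek and Rimon [2] showed that for disjoint spherical obstacles these terms can be combined into a navigation function, whose only minimum is the goal. The same formula works for disjoint obstacles that are sufficiently curved [3]. Paternain, Koditschek and Ribeiro [4] extended it to goals given as the unknown minimum of a strongly convex function. Paternain and Ribeiro [5] studied it under local and noisy sensing.

The results of [4], [5] rest on two geometric hypotheses. The obstacles must be disjoint, and they must satisfy a curvature inequality whose constant exceeds the condition number $\kappa$. Finding necessary conditions is posed as an open problem in [4]. For disjoint obstacles and a known goal, the curvature hypothesis has turned out to be a limitation of particular controllers. It reappears in [6], but it is removed for ellipsoids in [7] and for arbitrary convex shapes in [8].

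Less is known without disjointness, although overlaps are what allow convex pieces to describe nonconvex objects. Obstacles that overlap in the pattern of a tree are treated in [9], [10], and intersecting obstacles are merged into disjoint star shaped ones in [11]. The closest work is a report of Lang and Rimon [12], which we cite from memory. It builds navigation functions for a known goal among spheres and cylinders in $\mathbb R^3$ that may intersect in pairs. In a general connected smooth domain, a reflected diffusion converges to the goal [13], but no efficient bound on the time is given. Indeed, the cost of online navigation in arbitrary environments grows exponentially with the dimension [14].

In this work the obstacles may overlap up to $n-1$ at a time (Section II), and the agent senses only the nearest one (Section III). We first show that the curvature condition of [4], [5] excludes spurious minima of the Rimon–Koditschek potential in all these worlds (Theorem 1, Section IV). Our main result is that in this setting curvature decides whether any efficient policy exists, and that the critical constant is

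$$K_*=\frac{(\kappa+1)^2}{4\kappa}.\tag{1}$$

Above $K_*$, safe navigation takes polynomially many noisy measurements (Theorem 2, Section V). Below $K_*$, it takes exponentially many exact ones (Theorem 3, Section VI). Since $\kappa/4<K_*\le\kappa$, the condition of [4], [5] is within a factor of four of what every efficient policy needs. For a known goal its constant is exactly right.

Several ingredients are borrowed. Moving orthogonally to fewer than $n$ tight constraints is familiar from discrepancy theory [15], and our estimate of the goal is updated by the relaxation method [16]. The lower bound uses hiding by a random rotation, as in oracle complexity [17], and the shifted grids of dimension theory [18].

## II. Problem Formulation

Let $n\ge2$ and let the workspace $\mathcal X\subset\mathbb R^n$ be compact and convex. The obstacles $\mathcal O_1,\dots,\mathcal O_m\subset\mathcal X$ are nonempty open convex sets with smooth boundaries, and the free space is $\mathcal F=\mathcal X\setminus\bigcup_i\mathcal O_i$. Write $d_i(x)$ for the distance from $x$ to $\mathcal O_i$, let $d=\min_i d_i$, and denote closed balls by $B(x,r)$. We fix a resolution $c>0$ and a size $D\ge\max\{c,\operatorname{diam}\mathcal X\}$.

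**Assumption 1 (Bounded overlap).** The obstacles are at distance at least $c$ from $\partial\mathcal X$. There is $q\le n-1$ such that, for every $x\in\mathcal F$, the set $\mathcal A_c(x)=\{i: d_i(x)\le c\}$ has at most $q$ elements.

By compactness, the second requirement holds for some $c$ whenever no free point lies on the boundaries of $n$ obstacles. The setting of [4], [5] is $q=1$. Already $q=2$ in $\mathbb R^3$ allows rings, knots and wire frames made of balls.

**Assumption 2 (Objective function).** The function $f_0:\mathcal X\to\mathbb R_+$ is twice continuously differentiable, and the eigenvalues of its Hessian lie in $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. Its minimizer satisfies $B(x^*,c)\subset\mathcal F$. We set $\kappa=\lambda_{\max}/\lambda_{\min}$.

**Assumption 3 (Obstacles are $K$-curved).** For every $i$ and every $y\in\partial\mathcal O_i\cap\mathcal F$, with outward unit normal $\nu$, there is a radius $R\in(0,D]$ such that $\mathcal O_i\cap B(y,c)\subset B(y-R\nu,R)$ and

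$$K\,R\,\nu^T(y-x^*)\le\|y-x^*\|^2.\tag{2}$$

We call $B(y-R\nu,R)$ the fitted ball at $y$.

This is the geometric form of the condition in [4], [5]. In those works $\mathcal O_i=\{\beta_i<0\}$ with $\nabla^2\beta_i\succeq\mu_iI$ and $\mu_i>0$, and it is required that

$$\kappa\,\nabla\beta_i(y)^T(y-x^*)<\mu_i\|y-x^*\|^2\qquad\text{for all }y\in\partial\mathcal O_i.\tag{3}$$

Strong convexity places $\mathcal O_i$ inside the ball with $R\nu=\nabla\beta_i(y)/\mu_i$. Hence (3) implies Assumption 3 for some $K>\kappa$ and some $D$. Any spherical obstacle that does not contain $x^*$ satisfies (2) with $K=2$.

A *policy* takes one sensor reading at $x_t$ and then chooses $x_{t+1}$, possibly equal to $x_t$. It may use all past positions and readings, and random bits. It knows $\mathcal X$ and the constants in the assumptions, but not $f_0$, $x^*$ or the obstacles. The navigation problem is to ensure that

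$$[x_t,x_{t+1}]\subset\mathcal F\ \text{ for all }t,\qquad \lim_{t\to\infty}x_t=x^*.\tag{4}$$

**Remark 1.** The bound $q\le n-1$ cannot be raised. Let $v_0,\dots,v_n$ be the unit vertices of a regular simplex centered at the origin, and consider the open balls $\{u: v_i^Tu>(\|u\|^2+1)/(8n)\}$. They miss the origin, and they cover the unit sphere because $\max_i v_i^Tu\ge\|u\|/n$. Since $\sum_iv_i=0$, no point is within $1/(16n)$ of all of them. Thus $q=n$, and an agent at the origin is enclosed. Placing $x^*$ far away makes (2) hold for any prescribed $K$.

## III. Sensor Model

As in the circle fitting model of [5], the sensor replaces an obstacle by a tangent ball. Here it does so only for the nearest obstacle. It does not identify that obstacle, and it does not see surfaces buried in other obstacles.

For $x\in\mathcal F$ with $d(x)\le c$, select a nearest obstacle by a fixed rule. Let $y$ be its boundary point closest to $x$, and note that $y\in\mathcal F$. Let $o(x)=y-R\nu$ be the center of the fitted ball. If $d(x)>c$, set $o(x)=x$. Define also

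$$\bar d(x)=\min\{d(x),c\},\qquad g(x)=\tfrac12\left(\lambda_{\min}^{-1}+\lambda_{\max}^{-1}\right)\nabla f_0(x).$$

**Assumption 4 (Noisy readings).** A reading at $x$ is a random vector $(\hat d,\hat o,\hat g)$ whose conditional mean given the past is $(\bar d(x),o(x),g(x))$. Its error has norm at most $\sigma$, and $|\hat d-\bar d(x)|\le\bar d(x)/2$.

In particular, a move of length at most $\hat d/2$ from a point with $d(x)>0$ cannot touch an obstacle. The next lemma records what exact readings reveal.

**Lemma 1.** *Let Assumptions 2 and 3 hold.*

*(i) For $x\in\mathcal X$ and $z=x-x^*$ we have $g(x)=Hz$, where $H$ is symmetric with eigenvalues in $[1/2,\kappa]$. Moreover,*

$$2g(x)^Tz\ge\|z\|^2+\|g(x)\|^2/K_*.\tag{5}$$

*(ii) Suppose the sensor selects $\mathcal O_i$ at $u\in\mathcal F$, and $\|u'-u\|+d(u)<c/2$. Then*

$$d_i(u')\ge d(u)+\|u'-o(u)\|-\|u-o(u)\|.\tag{6}$$

*Proof.* (i) Let $\bar H$ be the average of $\nabla^2f_0$ over $[x^*,x]$, so that $\nabla f_0(x)=\bar Hz$. Rescaling $\bar H$ gives $H$. Expanding $z^T(\bar H-\lambda_{\min}I)(\bar H-\lambda_{\max}I)z\le0$ and dividing by $\lambda_{\min}\lambda_{\max}$ gives (5).

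(ii) Let $y$ and $y'$ be the points of $\overline{\mathcal O}_i$ closest to $u$ and $u'$. Then $\|y'-y\|\le2\|u'-y\|<c$, so $y'$ lies in the fitted ball at $y$. Therefore $d_i(u')\ge\|u'-o(u)\|-R$, and $R=\|u-o(u)\|-d(u)$. ∎

## IV. Artificial Potentials

We begin with the classical construction, which shows most directly where the number $n-1$ comes from. In this section the obstacles are given by $C^2$ functions $\beta_i$ as in (3). The workspace is $\{\beta_0\ge0\}$ for a concave $C^2$ function $\beta_0$ that is positive in its interior. With $\beta=\prod_{i=0}^m\beta_i$ and an integer $k$, the Rimon–Koditschek potential on $\mathcal F$ is

$$\varphi_k=\frac{f_0}{(f_0^k+\beta)^{1/k}}.$$

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold. For all large $k$, the potential $\varphi_k$ has exactly one local minimum $\bar x_k$ in $\operatorname{int}\mathcal F$, and its Hessian has a negative eigenvalue at every other critical point there. Moreover $\bar x_k\to x^*$, and $\bar x_k=x^*$ if $f_0(x^*)=0$. If $f_0$ and the $\beta_i$ are analytic, the flow $\dot x=-\nabla\varphi_k(x)$ stays in $\mathcal F$ and converges to $\bar x_k$ from almost every initial point.*

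*Proof.* In $\operatorname{int}\mathcal F$, the gradient of $\varphi_k$ is a positive multiple of

$$V_k=\nabla f_0-\sum_{i=0}^m w_i\nabla\beta_i,\qquad w_i=\frac{f_0}{k\beta_i}.$$

On $B(x^*,c/2)$ we have $V_k\to\nabla f_0$ in the $C^1$ norm. For large $k$, the field $V_k$ is therefore strongly monotone on this ball and points outward on its boundary. It has a single zero $\bar x_k$ there, which is a nondegenerate minimum and tends to $x^*$. If $f_0(x^*)=0$, then $V_k(x^*)=0$.

Suppose that for arbitrarily large $k$ there is a critical point $x_k$ outside this ball with positive semidefinite Hessian. Pass to a subsequence with $x_k\to y\in\mathcal F$. Let $I=\{i:\beta_i(y)=0\}$ and $z=x_k-x^*$. The weights with $i\notin I$ are $O(1/k)$, so $V_k(x_k)=0$ gives

$$\lambda_{\min}\|z\|^2\le\nabla f_0(x_k)^Tz=\sum_{i\in I}w_i\nabla\beta_i(x_k)^Tz+O(1/k).\tag{7}$$

Hence $I$ is not empty. If $0\in I$, then $I=\{0\}$, and concavity gives $\nabla\beta_0(y)^T(y-x^*)<0$. This contradicts (7). So $I$ consists of at most $n-1$ obstacles.

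By (3) and continuity, there is $\xi>0$ such that $(1+\xi)\kappa\nabla\beta_i(x_k)^Tz\le\mu_i\|z\|^2$ for $i\in I$ and large $k$. Substituting in (7) yields

$$\sum_{i\in I}w_i\mu_i\ge(1+\xi)\lambda_{\max}-O(1/k).$$

Since $|I|\le n-1$, some unit vector $e$ is orthogonal to $\nabla\beta_i(x_k)$ for all $i\in I$. Near $x_k$, the potential is a function with positive derivative of $U=k\log f_0-\sum_i\log\beta_i$. At $x_k$ we have

$$\frac{f_0}{k}\,e^T\nabla^2U\,e\le\lambda_{\max}-\sum_{i\in I}w_i\mu_i+O(1/k)<0$$

for large $k$, which is a contradiction.

Finally, the sublevel sets of $\varphi_k$ below level one are compact subsets of $\operatorname{int}\mathcal F$. In the analytic case every trajectory therefore converges to a critical point [19]. By the center-stable manifold theorem, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set, even if those critical points are not isolated [20]. ∎

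The proof works because (3) is linear in $\beta_i$, so it survives when the repulsions of several obstacles are added. For $f_0=\|x-x^*\|^2$ it shows that the original potential of [2] is free of traps for any balls of which no $n$ meet, whatever the topology of their union. The case $n=3$ of this consequence overlaps with [12]. Theorem 1 gives no bound on the time, and the potential involves every obstacle. The next section removes both limitations and lowers the constant from $\kappa$ to $K_*$.

## V. Navigation above the Threshold

Throughout this section Assumptions 1–4 hold with $K\ge(1+\delta)^2K_*$ for some $\delta\in(0,1]$. We set

$$h=\frac{\delta c^2}{200\kappa D},\qquad r=\frac{c}{24\kappa},\qquad M=\frac{\delta c^2}{100\kappa},\qquad\Gamma=5\kappa D.$$

The agent keeps a guess $p\in\mathcal X$ of the goal and tries to approach it along short arcs. An obstacle that blocks an arc either removes one dimension from the choice of the next arc or shows how to improve the guess.

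### A. Arcs toward a guess

Let $x,p\in\mathcal X$ and $b=x-p$, with $\|b\|>r$. For a unit vector $e$ with $e^Tb\le0$, define

$$\gamma(t)=x+te+\frac{t^2}{2}w,\qquad w=-\frac{(1+\delta)\,b}{\|b\|^2},\qquad 0\le t\le h.\tag{8}$$

We say that a vector $a$ is *compatible* with the guess if

$$(1+\delta)\,a^Tb\le\|b\|^2.\tag{9}$$

**Lemma 2.** *The arc satisfies $\|\gamma'(t)\|\le2$ and $\|\gamma(h)-p\|^2\le\|b\|^2-\delta h^2/2$. If $a=x-o$ is compatible, then $t\mapsto\|\gamma(t)-o\|^2$ is convex on $[0,h]$. If in addition $a^Te=0$, this function is nondecreasing.*

*Proof.* We have $h\le\delta\|b\|/4$, which gives the bound on the speed. For any point $o$ and $a=x-o$,

$$\|\gamma(t)-o\|^2=\|a\|^2+2t\,a^Te+t^2(1+a^Tw)+t^3e^Tw+\tfrac14t^4\|w\|^2.$$

Here $e^Tw\ge0$, and (9) says that $1+a^Tw\ge0$. This proves the last two claims.

Now take $o=p$ and $t=h$. The quadratic term equals $-\delta h^2$. The odd terms add up to $h\,b^Te\,(2-(1+\delta)h^2/\|b\|^2)\le0$. The quartic term is at most $h^4/\|b\|^2\le\delta h^2/2$. ∎

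Thus the arc bends enough to approach $p$, but not enough to approach a compatible center orthogonal to $e$. Since $w$ does not depend on the obstacles, one arc serves for all of them at once.

### B. Correcting the guess

**Lemma 3.** *Let $x,p\in\mathcal X$, $b=x-p$ and $g=g(x)$.*

*(i) If $\|b\|\le r$ and $\|g\|\ge c/6$, then $2g^T(p-x^*)\ge c^2/(72\kappa)$.*

*(ii) Let $y,\nu,R$ be as in Assumption 3, with $\|x-y\|\le4h$. If $\|a-R\nu\|\le5h$ and $a$ is not compatible, then*

$$\big(2g-(1+\delta)K_*a\big)^T(p-x^*)\ge\delta c^2/4.$$

*Proof.* Write $z=x-x^*$, so that $p-x^*=z-b$.

(i) By (5) and $K_*\le\kappa$, we have $2g^T(z-b)\ge\|g\|(\|g\|/\kappa-2r)\ge c^2/(72\kappa)$.

(ii) Let $K_1=(1+\delta)K_*\le2\kappa$. From (2) and $\|y-x^*\|\ge c$,

$$K_1R\,\nu^T(y-x^*)\le\frac{\|y-x^*\|^2}{1+\delta}\le\|y-x^*\|^2-\frac{\delta c^2}{2}.$$

Moreover $a^Tz\le R\nu^T(y-x^*)+9hD$ and $\|y-x^*\|^2\le\|z\|^2+8hD$. Since $26\kappa hD\le\delta c^2/4$, it follows that $K_1a^Tz\le\|z\|^2-\delta c^2/4$. Incompatibility gives $K_1a^Tb>K_*\|b\|^2$. Combining these two inequalities with (5),

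$$(2g-K_1a)^T(z-b)\ge\frac{\delta c^2}{4}+\frac{\|g\|^2}{K_*}-2g^Tb+K_*\|b\|^2=\frac{\delta c^2}{4}+\frac{\|g-K_*b\|^2}{K_*}.\qquad∎$$

The constant (1) is exactly the one that completes this square.

### C. The policy

A *run* starts at a point $x_0\in\mathcal F$ with $d(x_0)>0$. It is given an accuracy $\varepsilon\in(0,c]$ and a failure probability $\alpha\in(0,1)$. The agent takes one reading and sets $s_0=\min\{h,\hat d/2\}$, so that $s_0\le d(x_0)$. Define

$$J=\left\lceil(\Gamma D/M)^2\right\rceil,\qquad T=(q+1)(J+1)\left\lceil1+\frac{2D^2}{\delta h^2}\right\rceil,$$

$$\omega=\frac{s_0}{2T},\qquad\Delta=\frac{h}{\lceil200Dh^2/(\omega^2s_0)\rceil},\qquad\eta=\min\left\{\frac{\Delta^2}{s_0},\frac\varepsilon4\right\}.\tag{10}$$

Note that $\eta\le\Delta\le\omega/200\le s_0/400$. A *measurement* is the average of $N_0$ readings at one point, where $N_0$ is chosen in the proof of Theorem 2. A run is *accurate* if all its measurements have error at most $\eta$.

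The agent stores a base point $x$, a guess $p$, a clearance threshold $s$ and a list $\mathcal L$ of vectors. Initially $x=p=x_0$, $s=s_0$ and $\mathcal L$ is empty. To *correct with $G$* means to replace $p$ by the projection of $p-MG/\Gamma^2$ onto $\mathcal X$ and to empty $\mathcal L$. The agent repeats the following steps.

1. Measure $\hat g$ at $x$. If $\|\hat g\|\le c/5$, leave the loop.
2. If $\|x-p\|\le r$, correct with $G=2\hat g$ and return to step 1.
3. If $\mathcal L$ is empty, let $e=-b/\|b\|$. Otherwise choose a unit vector $e$ orthogonal to $\mathcal L$ with $e^Tb\le0$. Make a *trial*: visit $\gamma(\Delta),\gamma(2\Delta),\dots,\gamma(h)$ in order, measuring at each point and stopping as soon as $\hat d<s$.
4. If the trial is not stopped, set $x=\gamma(h)$ and empty $\mathcal L$.
5. If it is stopped, record the center $\hat o$ measured there, retrace the trial back to $x$, and decrease $s$ by $\omega$. If $a=x-\hat o$ is compatible, append it to $\mathcal L$. Otherwise correct with $G=2\hat g-(1+\delta)K_*a$.

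After leaving the loop, the agent makes $\lceil16\kappa\log(c/\varepsilon)\rceil$ moves $x\leftarrow x-\hat g/(8\kappa)$, each with a new measurement.

Every move is preceded by a single reading. The move is refused if it is longer than half of that distance reading or if it leaves $\mathcal X$. The run is abandoned if a move is refused, if no vector $e$ exists, or if it would exceed $T$ trials or $J$ corrections.

The sensor does not identify obstacles, and one obstacle can produce many different fitted balls. The next lemma shows that the list nevertheless stays short.

**Lemma 4.** *Consider the trials of an accurate run that begin with $s\ge s_0/2$. None of their moves is refused. If such a trial is stopped, the sensed boundary point $y$ satisfies $\|x-y\|\le4h$, and $\|a-R\nu\|\le5h$. The vectors on $\mathcal L$ come from distinct obstacles of $\mathcal A_c(x)$.*

*Proof.* See Appendix A. ∎

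We can now state the positive half of the main result.

**Theorem 2.** *Let Assumptions 1–4 hold with $K\ge(1+\delta)^2K_*$ for some $\delta\in(0,1]$, and let $d(x_0)>0$.*

*(i) A run never touches an obstacle or leaves $\mathcal X$. With probability at least $1-\alpha$, it ends within $\varepsilon$ of $x^*$ after traveling a distance*

$$O\!\left(q\,\kappa^5\,\delta^{-4}(D/c)^6\,D\right).$$

*Its number of readings is bounded by a universal polynomial in $q$, $\kappa$, $1/\delta$, $D/c$, $D/d(x_0)$, $D/\varepsilon$, $\sigma/c$ and $\log(1/\alpha)$.*

*(ii) Successive runs with $\varepsilon_j=2^{-j}c$ and $\alpha_j=2^{-j}$ are always safe and satisfy $x_t\to x^*$ with probability one.*

*Proof.* Safety follows from the rule for refusing moves, which also keeps $d(x_t)>0$. Consider an accurate run. Its first $T+1$ trials would all begin with $s\ge s_0/2$, so Lemma 4 applies to them.

*Corrections.* Each correction has $\|G\|\le2\kappa D+2\eta+2\kappa(D+5h)\le\Gamma$. In step 2 we have $\|g\|\ge c/5-\eta\ge c/6$, so Lemma 3(i) applies. In step 5, Lemma 3(ii) applies. Replacing $g$ by $\hat g$ costs at most $2\eta D\le M/400$, so in both cases $G^T(p-x^*)\ge M$. Projection onto $\mathcal X$ does not increase the distance to $x^*$. Hence each correction decreases $\|p-x^*\|^2$ by at least $M^2/\Gamma^2$, and there are at most $J$ of them.

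*Trials.* By Lemma 4 and Assumption 1, the list has at most $q\le n-1$ vectors. Thus $e$ always exists, and at most $q+1$ trials are made before $x$ changes or a correction occurs. By Lemma 2, the base point changes at most $2D^2/(\delta h^2)$ times between corrections. There are therefore at most $T$ trials, and the agent leaves the loop through step 1. The distance traveled so far is at most $4hT$, which has the stated order.

*Final descent.* Let $z=x-x^*$. On leaving the loop, $\|z\|\le2(c/5+\eta)\le c/2$. By Lemma 1(i), each final move gives

$$\|z^+\|\le\left(1-\frac1{16\kappa}\right)\|z\|+\frac{\eta}{8\kappa}.\tag{11}$$

So the agent stays in $B(x^*,c/2)$, where distance readings are at least $c/4$. The moves have length at most $c/8$ and are not refused. Iterating (11) gives a final error of at most $\varepsilon/2+2\eta\le\varepsilon$ and a total length of $O(\kappa c)$.

*Noise.* Any run makes at most $N_1=(T+J+1)(h/\Delta+2)+\lceil16\kappa\log(c/\varepsilon)\rceil$ measurements and $2N_1$ moves. By the Azuma inequality in Euclidean space [21], an average of $N_0$ martingale differences of norm at most $\sigma$ has norm above $\eta$ with probability at most $2\exp(-N_0\eta^2/(2\sigma^2))$. With

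$$N_0=1+\left\lceil2\sigma^2\eta^{-2}\log(2N_1/\alpha)\right\rceil,$$

the run is accurate with probability at least $1-\alpha$. Since $s_0\ge\min\{h,d(x_0)/4\}$, both $N_0$ and $N_1$ are polynomially bounded. This proves (i).

For (ii), the Borel–Cantelli lemma shows that almost surely all late runs are accurate. A late run therefore starts within $\varepsilon_{j-1}\le c/(6\kappa)$ of $x^*$ and leaves the loop at once. By (11), it stays within $\varepsilon_{j-1}$ of $x^*$. ∎

The bounds do not involve $m$, which may be exponential in $n$. They involve $n$ only through $q$ and $\sigma$. Apart from projections onto $\mathcal X$, the only substantial computation is finding a vector orthogonal to $\mathcal L$.

If the goal is known, one may take $f_0=\|x-x^*\|^2$, so that $K_*=1$. Since balls are $2$-curved, every world of balls that satisfies Assumption 1 and leaves clearance $c$ around the goal is then navigable in polynomial time.

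## VI. Navigation below the Threshold

We now show that $K_*$ cannot be lowered. The idea is to assemble obstacles whose union looks, from almost every direction, like a solid ball with the minimum of the potential at its center. Let $e_n$ be the last coordinate vector, and for $\theta>0$ define the band

$$\Sigma=\{u:\ \|u\|=1,\ |u_{n-1}|\le\theta,\ |u_n|\le\theta\}.$$

**Lemma 5.** *Let $\kappa\ge1$, and let $0<K<K_*$ or $K=1$. There are constants $\theta\in(0,1/2]$, $\tau\ge0$ and $C$, depending only on $\kappa$ and $K$, with $\tau=0$ if $K\le1$, such that the following holds. For every $n\ge3$ there is a world satisfying Assumptions 1–3, with strongly convex obstacles, $q=n-1$, $D/c\le Cn^3$, $\mathcal X=B(0,\tau+3)$ and $x^*=\tau e_n$, in which:*

*(a) the obstacles lie in the unit ball and miss the axis $\mathbb Re_n$;*

*(b) near each point of $\Sigma$ some obstacle coincides with the open unit ball, and every fitted ball at such a point is the unit ball;*

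*(c) $f_0(x)=\|x\|^2/2$ near $\mathcal U=\{x\in\mathcal X:\|x\|\ge1,\ x/\|x\|\in\Sigma\}$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $0<K<K_*$ or $K=1$. Rotate the world of Lemma 5 about the origin by a uniformly random rotation, and start the agent at a fixed point of norm $\tau+2$. Then $x^*$ can be reached by a free path whose length is bounded independently of $n$. Yet for every policy, the probability of reaching a position $x_t$ within $1/2$ of $x^*$ in at most $N$ safe steps is at most*

$$4(N+1)\,e^{-\theta^2n/2}.$$

*This holds even if the policy knows the world up to the rotation, and its readings are exact, have unlimited range and include the value of $f_0$.*

*Proof.* By (a), a free path goes around the unit ball and then follows the rotated axis.

Fix the random bits of the policy. Run it in the reference world whose only obstacle is the open unit ball and whose potential is $\|x\|^2/2$. Stop after $N$ steps, or earlier if its path enters the ball or leaves $\mathcal X$. Record the positions reached safely and, if the path enters the ball, the entry point. These are at most $N+1$ points, and they do not depend on the rotation.

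A coordinate of a uniform unit vector exceeds $\theta$ in absolute value with probability at most $2e^{-\theta^2n/2}$ [22]. Hence, except with the stated probability, all recorded points lie in the rotated copy of $\mathcal U$.

At such a point $x$, properties (a) and (b) show that the nearest obstacle point is $x/\|x\|$ and that the fitted ball is the unit ball. Together with (c), this makes the reading equal to the reference reading. By induction the policy follows the reference path. If that path enters the unit ball, it collides by (b). Finally, every $x\in\mathcal U$ satisfies

$$\|x-x^*\|^2\ge\|x\|^2-2\tau\theta\|x\|+\tau^2\ge1-\theta^2>1/4,$$

so no recorded position is within $1/2$ of the goal. Averaging over the random bits completes the proof. ∎

For $K\le1$ the goal is the origin and the potential is $\|x\|^2/2$, both known to the agent. With disjoint convex obstacles a known goal can be reached whatever their curvature, by going around each of them in a plane [8]. The hardness in this case is therefore caused by the overlaps. For a known goal the dichotomy is complete: navigation is polynomial for $K>1$ and exponential for $K\le1$.

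## VII. Conclusions

We considered navigation toward the minimum of a convex potential among convex obstacles that may intersect. Disjointness can be replaced by the requirement that at most $n-1$ obstacles be near any free point, and this number is the largest possible. In these worlds the curvature constant $(\kappa+1)^2/(4\kappa)$ separates polynomial from exponential complexity over all policies.

Unlike the controller of [5], our policy uses memory and exact odometry. Its polynomial bounds have large exponents, which we have not tried to optimize. The lower bound concerns growth with the dimension, and the boundary case $K=K_*$ with $\kappa>1$ remains open.

## Appendix

### A. Proof of Lemma 4

The base point always satisfies $d(x)\ge s-\eta$. This holds initially, a new base point has passed the test $\hat d\ge s$, and $s$ only decreases. Consecutive points of a trial are at most $2\Delta$ apart. Hence every visited point has

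$$d\ge s-\eta-2\Delta\ge s_0/4.\tag{12}$$

A single distance reading at such a point is at least $s_0/8>4\Delta$, so no move is refused for its length.

Suppose a trial is stopped at $u=\gamma(t)$ by obstacle $i$, with closest point $y$ and center $o=y-R\nu$. Then $d(u)<s+\eta\le2h$ and $\|u-x\|\le2h$. Thus $\|x-y\|\le4h$ and $i\in\mathcal A_c(x)$. Since $a-R\nu=(x-y)+(o-\hat o)$, we also have $\|a-R\nu\|\le5h$.

A trial made with an empty list stays on the segment $[x,p]\subset\mathcal X$. Any other trial stays within $6h<c$ of an obstacle, hence in $\mathcal X$. So no move is refused.

It remains to show that if $a$ is appended to the list, then obstacle $i$ stops no later trial until the list is emptied. Let $u^-=\gamma(t-\Delta)$ and $v=u^--u$. Then

$$\|d(u)\nu+v\|=\|u^--y\|\ge d(u^-)\ge s-\eta>d(u)-2\eta>0.$$

Square this inequality and use $\|v\|\le2\Delta$, (10) and (12). We obtain

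$$\nu^Tv\ge-2\eta-2\Delta^2/d(u)\ge-10\Delta^2/s_0.$$

Let $\psi(\cdot)=\|\gamma(\cdot)-\hat o\|^2$. Since $u-o=(R+d(u))\nu$ and $R+d(u)\le2D$,

$$\psi(t-\Delta)-\psi(t)\ge2(u-\hat o)^Tv\ge-40D\Delta^2/s_0-4\eta\Delta\ge-44D\Delta^2/s_0.$$

The vector $a$ is compatible, so $\psi$ is convex by Lemma 2. Therefore

$$\psi(0)-\psi(t)\ge\frac t\Delta\big(\psi(t-\Delta)-\psi(t)\big)\ge-\frac{44Dh\Delta}{s_0}\ge-\frac{\omega^2}{4}.$$

It follows that $\|x-\hat o\|\ge\|u-\hat o\|-\omega/2$.

Let $u'$ be a point of a later trial made while $a$ is on the list. The direction of that trial is orthogonal to $a$, so Lemma 2 gives $\|u'-\hat o\|\ge\|x-\hat o\|$. Since $\|u'-u\|+d(u)\le6h<c/2$, we may apply (6). With (12), and with $s$ still denoting the threshold of the earlier trial,

$$d_i(u')\ge d(u)-\omega/2-2\eta\ge s-\omega/2-3\eta-2\Delta.$$

If the sensor selects obstacle $i$ at $u'$, the measured distance is thus at least $s-\omega/2-6\Delta\ge s-\omega$. The threshold is by then at most $s-\omega$, so the trial is not stopped at $u'$. ∎

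### B. Proof of Lemma 5

Let $\rho=(\kappa-1)/(\kappa+1)$, and take $\lambda_{\min}=1-\rho$ and $\lambda_{\max}=1+\rho$. Then $K_*=1/(1-\rho^2)$.

**Smoothing an intersection of balls.** Let $P_0(u)=(\|u\|^2-1)/2$, with $k_0=1$, and let $P_1,\dots,P_L$ be quadratics with Hessians $k_jI$, $k_j>0$. Suppose that on $S=\{\max_jP_j\le0\}$ we have, for all $j\ge0$,

$$K\,\nabla P_j(u)^T(u-x^*)\le k_j\|u-x^*\|^2,\qquad\|\nabla P_j(u)\|\le Dk_j.\tag{13}$$

Let $Z$ be a nonempty compact subset of the unit sphere on which $P_1,\dots,P_L$ are negative. We claim that there is a smooth strongly convex obstacle $\mathcal O\subset S$ that satisfies Assumption 3 and coincides with the open unit ball near $Z$. Moreover, wherever its boundary meets the unit sphere, its fitted ball is the unit ball.

To see this, let $\Phi(t)=\mathbb E\max_j(t_j+\xi_j)$, where the $\xi_j$ are independent with a smooth even density of small support. The function $\Phi$ is smooth and convex, $\Phi(t)\ge\max_jt_j$, and $\nabla\Phi$ is a probability vector. Put $\beta=\Phi(P_0,\dots,P_L)$ and $\mathcal O=\{\beta<0\}$. Then $\beta$ is strongly convex and $\mathcal O\subset S$. If the support is small enough, $\beta=P_0$ near $Z$.

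At $y\in\partial\mathcal O$, let $w=\nabla\Phi(P(y))$ and $\bar k=\sum_jw_jk_j$. Convexity of $\Phi$ gives

$$\beta(u)\ge\sum_jw_j\big(P_j(u)-P_j(y)\big)=\nabla\beta(y)^T(u-y)+\frac{\bar k}2\|u-y\|^2.$$

So $\mathcal O$ lies in the ball with $R\nu=\nabla\beta(y)/\bar k$. Averaging (13) with the weights $w_j$ yields (2) and $R\le D$. If $\|y\|=1$, the nonnegative function $\Phi(t)-t_0$ vanishes at $P(y)$. Hence $w=(1,0,\dots,0)$, and the fitted ball is the unit ball. This proves the claim.

**The case $K\le1$.** Take $\tau=0$, $\theta=1/2$ and $f_0=\|x\|^2/2$. Let $v_1,\dots,v_n$ be the unit vertices of a regular simplex centered at the origin of $e_n^\perp$. For each $i$, apply the claim with $L=1$ and

$$P_1(u)=-v_i^Tu+\frac{\|u\|^2+1}{8n},\qquad Z_i=\left\{\|u\|=1,\ v_i^Tu\ge\frac1{2n}\right\}.$$

On $S$ we have $\nabla P_1(u)^Tu\le P_1(u)\le0$, so (13) holds with $D=8n$. The simplex contains the ball of radius $1/(n-1)$ in $e_n^\perp$, so the sets $Z_i$ cover $\Sigma$.

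Obstacle $i$ lies in $\{v_i^Tu\ge1/(8n)\}$, which misses the axis. Since $\sum_iv_i=0$, every point is at distance at least $1/(8n)$ from one of the $n$ obstacles. Thus $c=1/(16n)$ and $q=n-1$ are admissible.

**The case $1<K<K_*$: obstacles.** Choose $\tau>0$ with $K<1+\tau^2<K_*$. Choose $\varrho\in(0,1/4]$ and then $\theta>0$ so small that

$$4\varrho\le\tau,\qquad2K\varrho\le\tau,\qquad K-1+2|K-2|\tau\varrho\le\tau^2,\qquad4\theta(1+1/\tau)\le\varrho/2.\tag{14}$$

One further smallness condition on $\theta$, also independent of $n$, is imposed below.

Write $u=(u',u_{n-1},u_n)$ and define $\pi(u)=\tau u'/(\tau-u_n)\in\mathbb R^{n-2}$. On $\{\|u\|\le1,\ |u_n|\le\tau/2\}$ this map is Lipschitz with constant $2+4/\tau$. On $\Sigma$ it satisfies $\|\pi(u)-u'\|\le2\theta/\tau$.

Let $\ell=\theta/\sqrt n$ and $\zeta=\ell/(4n)$. Consider the $n-1$ grids of cubes of side $\ell$ with centers in

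$$\ell\left(\mathbb Z^{n-2}+\tfrac{j}{n-1}\mathbf 1\right),\qquad j=0,\dots,n-2.$$

A coordinate of a point is within $2\zeta$ of the walls of at most one grid, and there are only $n-2$ coordinates. Therefore, as $v$ ranges over all the centers, the sets

$$Z_v=\{u\in\Sigma:\|\pi(u)-v\|_\infty\le\ell/2-2\zeta\}$$

cover $\Sigma$. Each has diameter at most $\theta+4\theta/\tau+3\theta\le\varrho/2$.

For each of the finitely many nonempty $Z_v$, pick $u_v\in Z_v$. We apply the claim to $P_0$, to $P_1(u)=(\|u-u_v\|^2-\varrho^2)/2$, and to

$$P_{i,\pm}(u)=\pm\big(\tau u_i-(\tau-u_n)v_i\big)-(\tau-u_n)\left(\tfrac\ell2-\zeta\right)+\tfrac\chi2\big(\|u-x^*\|^2+(1+\tau)^2\big)$$

for $i\le n-2$, where $\chi=\tau\zeta/(4(1+\tau)^2)$. On $Z_v$ we have $P_1<0$ and $P_{i,\pm}\le-\tau\zeta/2+\tau\zeta/4<0$.

On $S$ we have $\|u\|\le1$ and $|u_n|\le2\varrho$, so $\tau/2\le\|u-x^*\|\le1+\tau$. The first inequality in (13) is checked as follows.

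- For $P_0$ it reads $(K-1)\|u\|^2+(2-K)\tau u_n\le\tau^2$, which follows from (14).
- For $P_1$ it follows from $K\varrho\le\tau/2\le\|u-x^*\|$.
- The first two terms of $P_{i,\pm}$ are affine and vanish at $x^*$. Hence $\nabla P_{i,\pm}(u)^T(u-x^*)\le P_{i,\pm}(u)\le0$.

All these gradients are bounded on $S$ independently of $n$. So the second inequality in (13) holds with $D=O(1/\chi)=O(n^{3/2})$.

On $S$ we also have $\|\pi(u)-v\|_\infty\le\ell/2-\zeta$. Two obstacles from the same grid therefore have images at least $2\zeta$ apart. With $c=\zeta/(3+4/\tau)$, the obstacles themselves are more than $2c$ apart. There are $n-1$ grids, so Assumption 1 holds with $q=n-1$, and $D/c=O(n^3)$.

The obstacles are at distance at least $\tau/2\ge c$ from $x^*$. They lie within $1/4$ of $\Sigma$, so they miss the axis. This proves (a) and (b).

**The case $1<K<K_*$: potential.** We use the extension theorem of Wells [23], in the form of [24, Theorem 3.4]. Suppose that values $F$ and vectors $G$ on a set $E\subset\mathbb R^n$ satisfy, for all $x,y\in E$,

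$$\left|F(y)-F(x)-\tfrac12\big(G(x)+G(y)\big)^T(y-x)\right|\le\frac\rho4\|x-y\|^2-\frac1{4\rho}\|G(x)-G(y)\|^2.\tag{15}$$

Then $F$ extends to a function on $\mathbb R^n$ whose gradient is $\rho$-Lipschitz and equals $G$ on $E$.

Take $E=E_0\cup E_1$, where

$$E_0=\{1-\theta\le\|x\|\le\tau+4,\ |x_n|\le(\tau+4)\theta\},\qquad E_1=B(x^*,\theta).$$

These sets are disjoint for small $\theta$. Put $F=0$ and $G=0$ on $E_0$. Put $F(y)=\tau^2/2-\tau y_n$ and $G=-\tau e_n$ on $E_1$.

Within each piece the left side of (15) vanishes and $G$ is constant, so (15) holds. For $x\in E_0$ and $y\in E_1$, the left side is $\frac\tau2|\tau-y_n-x_n|=O(\theta)$. The right side is at least

$$\frac{\rho^2(1+\tau^2)-\tau^2}{4\rho}-O(\theta),$$

with constants independent of $n$. The fraction is positive exactly when $1+\tau^2<1/(1-\rho^2)=K_*$. So (15) holds once $\theta$ is small enough.

Convolve the extension with a smooth radial probability density supported in $B(0,\theta/2)$. The result $\tilde F$ is smooth and satisfies $\|\nabla^2\tilde F\|\le\rho$. It vanishes near $\mathcal U$ and equals $\tau^2/2-\tau x_n$ near $x^*$. Then $f_0=\|x\|^2/2+\tilde F$ has Hessian eigenvalues in $[1-\rho,1+\rho]$, attains its minimum value zero at $x^*$, and satisfies (c). ∎
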